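# Compressive spectral embedding of a nearby matrix: sidestepping the spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive spectral embedding approximates distances between the rows of $f(S)$ by applying a polynomial in $S$ to a few random vectors. For the usual eigenvector embedding, $f$ is a step function, and the known guarantee needs a gap in the spectrum. We show that no gap or smoothness is needed if $S$ may be replaced by a nearby symmetric matrix $S'$. We assume that $S$ is symmetric and $n\times n$ with $\|S\|\le1$, and we work in exact arithmetic.

With $O(\gamma^{-1}\log(n/\gamma\epsilon\delta))$ passes and $\epsilon^{-2}\,\mathrm{polylog}(n/\gamma\epsilon\delta)$ random vectors, we approximate with high probability all distances between rows of $f(S')$, up to relative error $\epsilon$ and additive error $\delta$. One matrix $S'$ with $\|S'-S\|\le\gamma$ serves every $f$ bounded by one.

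A second algorithm takes any $d$ starting vectors $\Omega$ and makes $L$ passes. It returns $f(S')\Omega$ exactly, for every $f$, for a matrix $S'$ that depends on $\Omega$ and lies within $O(1/L)$ of $S$. The constant is independent of $n$ and $d$, and for large $n$ the number of matrix-vector products is optimal up to a constant. Vectors that arrive adaptively can be handled at the loss of the square root of a logarithm.

## 1 Introduction

Spectral clustering and many related methods represent the $p$-th variable by the $p$-th row of $[f(\lambda_1)v_1\ \cdots\ f(\lambda_n)v_n]$. Here $(\lambda_l,v_l)$ are the eigenpairs of a symmetric matrix $S$, and $f$ is a weighting function. The distance between variables $p$ and $q$ is $\|f(S)(\mathbf i_p-\mathbf i_q)\|$, where $\mathbf i_p$ is a coordinate vector. Ramasamy and Madhow [1] estimate these distances from $\tilde f_L(S)\Omega$, where $\tilde f_L$ is a polynomial of degree $L$ and $\Omega$ has $O(\log n)$ random columns. The cost does not involve the number $k$ of eigenvectors being captured.

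Their guarantee has an additive error proportional to $\max_l|f(\lambda_l)-\tilde f_L(\lambda_l)|$. Their experiments use $f(x)=\mathbf 1(x\ge c)$. For this $f$, the maximum is about $1/2$ or more unless the polynomial resolves the gap between the eigenvalues on either side of $c$.

In their DBLP example, 500 eigenvalues lie in $[0.98,1]$, the degree is 180, and the rows being approximated have root-mean-square length about $0.04$. The guarantee does not explain why the method works there. Raising the degree to resolve the gap can bring back the dependence on $k$, because gaps shrink as eigenvalues crowd together.

**Approach and Contributions:** An eigenspace without a gap is ill conditioned, and the usual standard for an ill-conditioned problem is backward error. This suggests a question: *can a few passes over $S$ produce the spectral embedding of a matrix close to $S$, whatever the spectrum and whatever $f$?* We give a positive answer in two senses.

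* **Distances.** One block Lanczos run approximates all pairwise distances of $f(S')$, for one nearby $S'$ and all bounded $f$ (Theorem 1). The reason is that a smooth filter whose transition region holds many eigenvalues acts, on all the vectors $\mathbf i_p-\mathbf i_q$, like a true orthogonal projector. If the region holds few eigenvalues, Lanczos resolves them.
* **Exact outputs.** After $L$ passes we can return $f(S')\Omega$ exactly for all $f$, with $\|S'-S\|=O(1/L)$ (Theorem 2). The reason is that every block Krylov space contains a nearly invariant subspace that includes the starting vectors. We prove a matching lower bound in large dimension (Theorem 3), and a version for adaptively chosen vectors (Theorem 4).

The two constructions give different matrices $S'$. In the second, $S'$ depends on $\Omega$, so the Johnson–Lindenstrauss (JL) lemma does not turn it into a distance guarantee.

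## 2 Related work

The distance guarantees of [1], and of compressive spectral clustering [2], require a filter that is accurate at every eigenvalue. Principal component projection [3, 4] also avoids dependence on $k$. Without a gap, it lets eigenvalues near the threshold receive fractional weights, so its guarantee does not refer to an eigenspace.

Block Krylov methods give true subspaces without a gap [5], but their cost is proportional to $k$, as it must be when the subspace is output explicitly [6]. Forward error bounds for Lanczos depend on the polynomial approximability of $f$ [7], and so do the lower bounds of [8]. Backward error has been used for particular functions, such as the exponential [9]. We know of no earlier guarantee of the form of Theorem 1.

Section 4 draws on the theory of almost commuting matrices. Davidson [10] reduced the main question of that theory to cutting a block tridiagonal matrix, and Lin [11] settled it. Hastings [13] gave a constructive cut for blocks of size one, and Kachkovskiy and Safarov [14] proved Lin's theorem with the optimal exponent.

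Our Lemma 2 is Davidson's statement at the rate corresponding to [14], and we do not claim its existence assertion as new. We include a direct proof because we need an explicit construction over the reals. Its use of a unitary polar factor comes from Friis and Rørdam [15], and the symmetric version from Loring and Sørensen [16]. Our contributions in that section are the consequence for matrix functions, the lower bound and the adaptive algorithm.

Lemma 1 is a quantitative relative of the Lyapunov theorems of [17], proved by a random walk in the spirit of [18]. Theorem 4 combines the vector-by-vector splitting of the Weyl–von Neumann theorem with the random radii of graph decompositions [19].

## 3 Algorithm

Throughout, $S$ is real symmetric with $\|S\|\le1$, $n\ge2$, and $\mathcal T$ non-zeros. A pass multiplies $S$ by a block of vectors. Arithmetic, scalar function evaluations and factorizations of small dense matrices are exact.

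In $L$ passes, block Lanczos finds an orthonormal basis $Q$ for the span of $\Omega,S\Omega,\dots,S^{L-1}\Omega$. It also finds $T=Q^TSQ$, which is block tridiagonal with $L$ possibly empty blocks. The matrix $Q^T\Omega$ is supported on the first block, and $SQ-QT$ vanishes on all blocks but the last.

For a function $h$, write $\widehat h=Qh(T)Q^T\Omega$. This equals $h(S)\Omega$ for polynomials of degree below $L$. Hence

$$\|\widehat h-h(S)\Omega\|\le2\|\Omega\|\min_{\deg p<L}\ \max_{[-1,1]}|h-p|.\tag{1}$$

### 3.1 Rounding a soft filter

Let $0\prec F_0\prec I$, and fix $N$ nonzero test vectors $z$. We seek a projector with nearly the same quadratic form as $F_0$ on each of them. This step is used only in the analysis.

Let $W=(B+B^T)/\sqrt2$, where $B$ has independent standard Brownian entries. Run

$$dF=V^{1/2}\,dW\,V^{1/2},\qquad V=F(I-F).$$

We use two facts about $W$. First, $dW\,C\,dW=(\operatorname{tr}C\cdot I+C)\,dt$ for symmetric $C$. Second, $u^TWw$ has quadratic variation at rate at most $2\|u\|^2\|w\|^2$.

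Since $V^{1/2}F^{-1}V^{1/2}=I-F$, Itô's formula shows that $\log\det F$ has bounded drift and diffusion coefficients. The same holds for $\log\det(I-F)$. The solution therefore exists for all time and stays in $0\prec F\prec I$.

Put $\sigma=\operatorname{tr}V$ and $v=z^TVz$. We have

$$dV=dF-F\,dF-dF\,F-(\sigma V+V^2)\,dt.$$

Using $\|I-2F\|\le1$ and $\|V\|\le1/4$, we obtain

$$d\log v\le dM_z-\sigma\,dt,\qquad d\log\sigma\ge dM-(\sigma+\tfrac54)\,dt,$$

where $M_z$ and $M$ are martingales with quadratic variation at most $2t$.

Let $\kappa=\log(16N)$ and $t_0=1/(4\kappa)$. With probability at least $3/4$, all $N+1$ martingales stay in $[-1,1]$ until time $t_0$. On this event, $A_t=\int_0^t\sigma$ satisfies $A_t'\ge\sigma_0e^{-A_t}/4$. Thus $e^{A_t}\ge1+\sigma_0t/4$, and

$$v_t\le\frac{3v_0}{1+\sigma_0t/4}\qquad(t\le t_0).$$

On the same event, the martingale $z^TF_tz$ has quadratic variation $2\int_0^{t_0}v_t^2\,dt\le72v_0^2/\sigma_0$. By the exponential martingale inequality, after discarding further probability at most $1/8$, every test vector satisfies

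$$|z^T(F_{t_0}-F_0)z|\le12v_0\sqrt{\kappa/\sigma_0}.$$

Fix such an outcome and let $P=\mathbf 1(F_{t_0}>1/2)$. We have $|\mathbf 1(x>1/2)-x|\le2x(1-x)$ on $[0,1]$. So this last step changes the quadratic form by at most $2v_{t_0}\le96v_0\kappa/\sigma_0$.

If $\sqrt{\kappa/\sigma_0}\le1/10$, the total error is at most $22v_0\sqrt{\kappa/\sigma_0}$. Otherwise $P=\mathbf 1(F_0>1/2)$ already meets that bound. We have proved the following.

**Lemma 1.** *For $0\prec F\prec I$ and any $N$ vectors $z$, there is an orthogonal projector $P$ such that each of them satisfies*

$$|z^T(P-F)z|\le22\sqrt{\frac{\log(16N)}{\operatorname{tr}F(I-F)}}\;z^TF(I-F)z.$$

Since $F(I-F)$ is dominated by both $F$ and $I-F$, this is a relative error bound for both $\|Pz\|^2$ and $\|(I-P)z\|^2$.

### 3.2 Choosing the filters

Fix $\gamma,\epsilon,\delta\in(0,1/2]$. After decreasing $\gamma$ by at most a factor of two, $J=2/\gamma$ is an integer. Let $a$ be a large absolute constant, and set

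$$\ell=\log\frac n{\gamma\epsilon\delta},\quad s=\frac\gamma{\sqrt{a\ell}},\quad L=\Big\lceil\frac{2a\ell}\gamma\Big\rceil+1,\quad\nu=\frac{a\ell}{\epsilon^2},\quad D=\Big\lceil\frac{a^2\ell^{3/2}}{\epsilon^2}\Big\rceil.$$

Let $b_j=-1+j\gamma$. Divide $[-1,1]$ into cells $[b_j,b_{j+1})$ for $0\le j<J$, with the last cell closed. Cover the middle half of each cell by a grid with spacing at most $s$ and at most $\sqrt{a\ell}$ points. We use two families of Gaussians:

$$u_c(x)=e^{-(x-c)^2/2s^2},\qquad g_y(x)=(2\pi s^2)^{-1/4}e^{-(x-y)^2/4s^2}.$$

As a function of $y$, $g_y(x)^2$ is the density of $N(x,s^2)$.

Each cell receives a cut $c_j$, declared *soft* or *hard*. A pair $(x,y)$ passes a soft cut if $y>c_j$, and a hard cut if $x>c_j$. By convention, cut $-1$ is always passed and cut $J$ never is. For $0\le j\le J$, define

$$h_{j,y}(x)=g_y(x)\,\mathbf 1\big((x,y)\text{ passes cut }j-1\text{ but not cut }j\big),\qquad w_j(x)=\int_{-2}^2h_{j,y}(x)^2\,dy.$$

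**Algorithm 1**

1. Draw $\Omega\in\mathbb R^{n\times D}$ with independent $N(0,1/D)$ entries, and run $L$ Lanczos passes.
2. Independently, draw $c_j^*$ uniformly from the points within $\gamma/32$ of the midpoint of cell $j$.
3. If a grid point $c$ of cell $j$ has $\|\widehat u_c\|_F^2\ge\nu$, put a soft cut at one such point. Otherwise put a hard cut at $c_j^*$.
4. Form the small matrices $C_j$ defined by $QC_jQ^T=\int_{-2}^2\widehat h_{j,y}\widehat h_{j,y}^{\,T}\,dy$.
5. Given $f$, return $\widehat E_f=Q\big(\sum_jf(b_j)^2C_j\big)^{1/2}$ in factored form.

### 3.3 Performance guarantees

The test vectors $z$ are the $\mathbf i_p$ and the $\mathbf i_p-\mathbf i_q$, at most $n^2$ in all.

Call a quantity *negligible* if it is at most $e^{-c_0a\ell}$ for all large $a$, where $c_0>0$ is absolute. Write $\approx$ for a negligible difference. Negligibility is preserved by square roots and by multiplication by fixed powers of $n$, $1/\gamma$ and $1/s$.

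*Random events.* With probability at least $1-1/n$, the following all hold.

* **(a)** No eigenvalue is within $\gamma/(200n^2)$ of any $c_j^*$.
* **(b)** Whenever the middle half of a cell has at most $D/2$ eigenvalues, with orthonormal eigenvectors $V_0$, the matrix $V_0^T\Omega$ has a right inverse of norm at most 4.
* **(c)** We have $\operatorname{tr}\Omega^TC\Omega=(1\pm\epsilon/4)\operatorname{tr}C$ for $C=I$, for $C=u_c(S)^2$ at every grid point, and for
$$C=\int_{-2}^2h_{j,y}(S)zz^Th_{j,y}(S)\,dy$$
for every $j$, every $z$ and every possible choice of cuts $j-1$ and $j$.

Event (a) fails with probability at most $0.16/n$. For (b), the smallest singular value is below $1-2^{-1/2}-t$ with probability at most $e^{-Dt^2/2}$ [20]. For (c), condition on the $c_j^*$. Each $C$ is then a fixed positive semidefinite matrix, and the Chernoff bound for Gaussian quadratic forms gives failure probability at most $2e^{-D\epsilon^2/128}$. There are $O(Jn^2a\ell)$ such matrices, so a union bound suffices.

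*Smooth filters are computed accurately.* A function analytic and bounded by $K$ inside the Bernstein ellipse of parameter $\rho$ is within $2K\rho^{-m}/(\rho-1)$ of a polynomial of degree $m$ on $[-1,1]$ [21]. For $\rho=1+\gamma$, the ellipse lies in $|\operatorname{Im}x|\le\gamma$. There $u_c$ and $g_y$ are bounded by $s^{-1/2}e^{a\ell/2}$, while $\rho^{-(L-1)}\le e^{-a\ell}$. By (1), uniformly in $c$ and $y$,

$$\widehat u_c\approx u_c(S)\Omega,\qquad\widehat g_y\approx g_y(S)\Omega.\tag{2}$$

Together with (c), this shows that a soft cut has $\operatorname{tr}u_{c_j}(S)^2\ge\nu/2$. In a cell with a hard cut, every grid point has $\operatorname{tr}u_c(S)^2\le2\nu$. Each eigenvalue in the middle half contributes at least $1/e$ to one of these traces. That half therefore holds at most $2e\nu\sqrt{a\ell}\le D/2$ eigenvalues.

*Hard cuts are computed accurately.* Write $h_{j,y}=\chi g_y$, where $\chi$ takes the values 0 and 1 and jumps only at hard cuts. If no hard cut is within $\gamma/32$ of $y$, then $h_{j,y}\approx\chi(y)g_y$ uniformly, and (2) applies.

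Otherwise $y$ is within $\gamma/16$ of the midpoint of a cell with a hard cut. Let $v$ be a unit eigenvector whose eigenvalue $\lambda$ is within $\gamma/8$ of that midpoint. By (b), there is $\xi$ with $\|\xi\|\le4$ such that $\Omega\xi-v$ is orthogonal to all eigenvectors in the middle half. Since $u_\lambda$ is negligible outside that half,

$$v\approx u_\lambda(S)\Omega\xi\approx\widehat u_\lambda\xi.$$

Thus $r=(I-QQ^T)v$ is negligible, and so is $(T-\lambda)Q^Tv=-Q^TSr$.

By (a), $|\chi(x)-\chi(\lambda)|\le200n^2|x-\lambda|/\gamma$ for all $x$. Hence $Q\chi(T)Q^Tv\approx\chi(S)v$. The columns of $g_y(S)\Omega$ are negligibly far from the span of these eigenvectors $v$. So in both cases

$$\widehat h_{j,y}=Q\chi(T)Q^T\widehat g_y\approx h_{j,y}(S)\Omega.$$

Integrating over $y$ and using (c) gives

$$z^TQC_jQ^Tz=(1\pm\epsilon/4)\,z^Tw_j(S)z\ \pm\ \text{negligible}.\tag{3}$$

*Constructing $S'$.* Let $\mathcal H_j$ be the spectral subspace of $S$ for cell $j$. Put $F_j(x)=\mathbf 1(x>c_j)$ for a hard cut. Put $F_j(x)=\Phi((x-c_j)/s)$ for a soft cut, where $\Phi$ is the standard normal distribution function.

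All cuts are at least $\gamma/4$ from the cell boundaries. Up to negligible error on $[-1,1]$, the weight $w_j$ therefore equals $F_{j-1}$ on cell $j-1$, equals $1-F_j$ on cell $j$, and vanishes elsewhere.

For a hard cut, let $P_j$ be the projector $F_j(S)$ on $\mathcal H_j$. For a soft cut, we use the inequality $4\Phi(t)(1-\Phi(t))\ge e^{-t^2}$. It follows by comparing the Gaussian measure of $[-t,t]^2$ with that of its circumscribed disc. It shows that the trace of $F_j(S)(I-F_j(S))$ on $\mathcal H_j$ is at least $\nu/12$.

Apply Lemma 1 on $\mathcal H_j$ to the components $z_j$ of the test vectors. For large $a$, it gives a projector $P_j$ with

$$|z_j^T(P_j-F_j(S))z_j|\le\tfrac\epsilon4\,z_j^TF_j(S)(I-F_j(S))z_j.$$

Define $S'=b_jI+\gamma P_j$ on $\mathcal H_j$. On that subspace, both $S$ and $S'$ lie between $b_jI$ and $b_{j+1}I$, so $\|S'-S\|\le\gamma$. The spectral projector of $S'$ at $b_j$ is $\Pi_j'=P_{j-1}\oplus(I_{\mathcal H_j}-P_j)$, with the missing summand omitted at $j=0$ and $j=J$. Hence

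$$\|\Pi_j'z\|^2=(1\pm\epsilon/4)\,z^Tw_j(S)z\ \pm\ \text{negligible}.\tag{4}$$

Compare (3) with (4), multiply by $f(b_j)^2\le1$, and sum over $j$. For large $a$, this gives $\|\widehat E_f^Tz\|^2=(1\pm\epsilon)\|f(S')z\|^2\pm\delta^2$, which proves our first theorem.

**Theorem 1.** *Let $S$ be symmetric with $\|S\|\le1$, let $\gamma,\epsilon,\delta\in(0,1/2]$, and let $\ell=\log(n/\gamma\epsilon\delta)$. Algorithm 1 makes $O(\ell/\gamma)$ passes with $O(\ell^{3/2}/\epsilon^2)$ vectors. With probability at least $1-1/n$, there is a symmetric $S'$ with $\|S'\|\le1$ and $\|S'-S\|\le\gamma$ such that*

$$\sqrt{1-\epsilon}\,\|f(S')z\|-\delta\ \le\ \|\widehat E_f^Tz\|\ \le\ \sqrt{1+\epsilon}\,\|f(S')z\|+\delta$$

*for every $f:[-1,1]\to[-1,1]$ and every $z$ of the form $\mathbf i_p$ or $\mathbf i_p-\mathbf i_q$.*

For a step function, $f(S')$ is the orthogonal projector onto a leading eigenspace of $S'$. For any chosen $f$, an independent JL matrix reduces $\widehat E_f$ to $O(\epsilon^{-2}\log n)$ columns, with a further distortion $1\pm\epsilon$ with high probability.

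## 4 Exact outputs

Now let $\Omega$ be any $n\times d$ matrix. Suppose that $P$ is an orthogonal projector in the Lanczos coordinates which fixes the first block and annihilates the last. Put $\mathcal P=QPQ^T$ and

$$S'=\mathcal PS\mathcal P+(I-\mathcal P)S(I-\mathcal P).$$

The range of $\mathcal P$ contains the columns of $\Omega$ and is invariant under $S'$. Also $SQP=QTP$. Therefore, for every $f$,

$$f(S')\Omega=Qf(PTP)Q^T\Omega,\qquad\|S'-S\|=\|(I-P)TP\|.\tag{5}$$

The ordinary Lanczos output $\widehat f$ need not have small backward error. Take $S$ tridiagonal with zero diagonal and off-diagonal entries $1/2$, with $n>L$ and $\Omega=\mathbf i_1$. If $\widehat f=f(S')\Omega$ for all $f$, then $S'Q=QT$, which forces $\|S'-S\|\ge1/2$.

### 4.1 Choosing the projector

We first consider real symmetric matrices $\Theta$ and $X$, with $\|X\|\le1$ and small commutator $[\Theta,X]$. We construct a reflection that separates the $+1$ and $-1$ eigenspaces of $X$ and has bounded commutator with $\Theta$.

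Let $s_j=|\sin\Theta|^{1/2}\,\mathbf 1(j\pi<\Theta<(j+1)\pi)$ for $j\in\mathbb Z$, and put

$$M=\cos\Theta+i\sum_js_jXs_j.$$

This matrix is complex symmetric. It is block diagonal with respect to the spectral subspaces of $\Theta$ for the open intervals $(j\pi,(j+1)\pi)$ and the points $j\pi$.

On each block, a Takagi factorization $Z\Lambda Z^T$, with $Z$ unitary and $\Lambda\succeq0$ diagonal, gives a symmetric unitary polar factor $ZZ^T$. Call the direct sum of these factors $U=U_1+iU_2$. Then $U_1$ and $U_2$ are real, symmetric and commuting, and $U=(-1)^j$ on $\ker(\Theta-j\pi)$.

Let $\Pi_j=\mathbf 1(|\Theta-j\pi|<\pi)$. Define $G_j=\Pi_j\mathbf 1(U_1\ge0)$ for even $j$, and $G_j=\Pi_j\mathbf 1(U_1<0)$ for odd $j$. These are mutually orthogonal projectors summing to $I$. Finally, put

$$a_j=G_jU_1,\qquad Y=U_2+\sum_ja_jXa_j,\qquad\Sigma=\operatorname{sign}Y,\tag{6}$$

with $\operatorname{sign}0=1$.

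The matrix $\Sigma$ commutes with every $G_j$, and hence with $\widetilde\Theta=\sum_jj\pi G_j$. On each block of $M$, the spectra of $\Theta$ and $\widetilde\Theta$ lie in a common interval of length $\pi$. So $\|\Theta-\widetilde\Theta\|\le\pi$, and

$$\|[\Sigma,\Theta]\|\le2\pi.\tag{7}$$

We claim that there is an absolute $\eta_0\in(0,1]$ such that, for $\sigma=\pm1$,

$$\|[\Theta,X]\|\le\eta_0\ \text{ and }\ Xv=\sigma v\quad\Longrightarrow\quad\|\Sigma v-\sigma v\|\le\|v\|/6.\tag{8}$$

Fix $\sigma$. Take any sequence of instances, of arbitrary dimensions, with $Xv=\sigma v$, $\|v\|=1$ and $\eta=\|[\Theta,X]\|\to0$. It suffices to show that $\Sigma v-\sigma v\to0$.

*Step 1: a commutator estimate.* For fixed continuous functions $g$ and $h$, with $g$ compactly supported and $h$ of period $2\pi$, we show that

$$\sum_j\|(X-\sigma)\,g(\Theta-j\pi)h(\Theta)v\|^2\to0.\tag{9}$$

Treating even and odd $j$ separately absorbs $h$ into $g$, so assume $h=1$. If $g(x)=\int\phi(t)e^{itx}dt$ is smooth, the $j$-th vector in (9) is

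$$\int e^{-ij\pi t}\phi(t)\,[X,e^{it\Theta}]v\,dt.$$

We have $\|[X,e^{it\Theta}]\|\le|t|\eta$. Parseval's identity on intervals of length 2, followed by the triangle inequality, bounds the square root of the sum by

$$\eta\sum_{k\in\mathbb Z}\Big(2\int_{2k}^{2k+2}|t\phi(t)|^2dt\Big)^{1/2}=O_g(\eta).$$

A continuous $g$ is a uniform limit of smooth functions $\tilde g$ supported in a fixed interval. Replacing $g$ by $\tilde g$ changes the square root of the sum by $O(\|g-\tilde g\|_\infty)$. This proves (9).

*Step 2: the polar factor.* Say that a bounded sequence of matrices $K$ *acts as* a continuous $2\pi$-periodic function $\psi$ if

$$Kh(\Theta)v-(\psi h)(\Theta)v\to0$$

for every continuous $2\pi$-periodic $h$. This relation respects sums and products. By polynomial approximation, it also respects continuous functions of Hermitian matrices acting as real functions.

The $s_j$ are contractions with orthogonal ranges. So by (9), $M$ acts as $m=\cos+\,i\sigma|\sin|$, and $M^*$ acts as $\bar m$. Since $|m|=1$, both $|M|=(M^*M)^{1/2}$ and $|M^*|$ act as 1. Now

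$$U=M+U(I-|M|),\qquad U^*=M^*+U^*(I-|M^*|).$$

It follows that $U_1$ acts as $\cos$ and $U_2$ acts as $\sigma|\sin|$.

*Step 3: the reflection.* Let $g=\cos\cdot\,\mathbf 1_{[-\pi/2,\pi/2]}$. For even $j$ we have $a_j=\Pi_j\max(U_1,0)$, and for odd $j$ we have $a_j=\Pi_j\min(U_1,0)$. The $\Pi_j$ of equal parity are mutually orthogonal. Step 2 therefore gives

$$\sum_j\|(a_j-(-1)^jg(\Theta-j\pi))\,h(\Theta)v\|^2\to0.$$

By (9), $\sum_j\|(X-\sigma)a_jh(\Theta)v\|^2\to0$.

The $a_j$ are contractions with orthogonal ranges, and $\sum_ja_j^2=U_1^2$. Hence $\sigma Y$ acts as $|\sin|+\cos^2$, which is at least 1 everywhere. For $\varphi(y)=\min(1,\max(0,\sigma y))$, we get $\varphi(Y)v-v\to0$. Since $\Sigma\varphi(Y)=\sigma\varphi(Y)$, this proves (8).

*Step 4: making the ends exact.* Return to $T$, with $L\ge2$, and give block $k$ the position $t=(k-1)/(L-1)$. Let $X$ and $R$ be scalar on each block, with values

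$$X:\ \max(-1,\min(1,3-6t)),\qquad R:\ \min(1,3t,3-3t).$$

Tridiagonality gives $\|[T,X]\|\le12/(L-1)$ and $\|[T,R]\|\le6/(L-1)$. Take any $\tau$ between $\eta_0(L-1)/24$ and $\eta_0(L-1)/12$. Form $\Sigma$ from $\Theta=\tau T$ and $X$, and put

$$H=X+R(\Sigma-X)R,\qquad P=\mathbf 1(H>0).\tag{10}$$

The matrix $H$ equals $+1$ on the first block and $-1$ on the last.

The range of $I-R$ lies in the $\pm1$ eigenspaces of $X$. So (8) gives $\|(\Sigma-X)(I-R)\|\le\sqrt2/6$, and therefore $\|H-\Sigma\|\le\sqrt2/3<1/2$. The positive and negative spectra of $H$ are thus separated by at least 1.

The matrix $K=(I-P)TP$ solves the Sylvester equation $HK-KH=(I-P)[H,T]P$. By the separation, $\|K\|\le\|[H,T]\|$. By (7) and the product rule for commutators, $\|[H,T]\|=O(1/L)$. We have proved the following.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $T$ be real symmetric and block tridiagonal, with $L\ge2$ blocks of any sizes and $\|T\|\le1$. Then (10) gives a real orthogonal projector that fixes the first block, annihilates the last, and satisfies $\|(I-P)TP\|\le C_0/L$.*

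### 4.2 Performance guarantees

Substituting Lemma 2 into (5) gives the upper bound.

**Theorem 2.** *Let $S$ be symmetric with $\|S\|\le1$, let $\Omega\in\mathbb R^{n\times d}$, and let $L\ge2$. There is a symmetric $S'$ with $\|S'-S\|\le C_0/L$ such that*

$$f(S')\Omega=Qf(PTP)Q^T\Omega\quad\text{for every }f:\mathbb R\to\mathbb R.$$

*The matrices $Q$, $T$ and $P$ are computed deterministically in $L$ passes, using at most $dL$ matrix-vector products.*

We now show that fewer products do not suffice. Fix $d$ and $0<\gamma\le1/5$, and let $n\to\infty$. Take $\Omega=[\mathbf i_1\cdots\mathbf i_d]$ and $S=(Z+Z^T)/(3\sqrt{2n})$, where $Z$ has independent standard Gaussian entries.

The limiting spectral density is supported on $[-2/3,2/3]$ and is at most $3/\pi$. By rotation invariance, $\Omega^Tg(S)\Omega$ converges in probability to the limiting average of $g$ times $I$, for each bounded continuous $g$. So with probability $1-o(1)$, we have $\|S\|\le1$ and

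$$\Omega^T\big((S-\theta)^2+\gamma^2\big)^{-1}\Omega\preceq(4/\gamma)I\quad\text{for all }|\theta|\le2.$$

Uniformity in $\theta$ follows from equicontinuity.

Knowing $f(S')\Omega$ for all $f$ gives orthonormal eigenvectors $y_1,\dots,y_m$ of $S'$ whose span contains the columns of $\Omega$, along with their eigenvalues $\theta_i$. If $\|S'-S\|\le\gamma$, then $\|(S-\theta_i)y_i\|\le\gamma$. Cauchy–Schwarz gives $\|\Omega^Ty_i\|^2\le(4/\gamma)\,2\gamma^2=8\gamma$. These quantities sum to $d$, so $m\ge d/(8\gamma)$.

Suppose that an algorithm makes $q\le d/(16\gamma)$ products, and let $N$ project onto the orthogonal complement of its query vectors. Let $(y,\theta)$ be the output pair that maximizes $\|Ny\|$. If the algorithm succeeds, then $q\le m/2$, so $\|Ny\|^2\ge1/2$.

Conditional on adaptive queries and their answers, $NSN$ is still a Gaussian orthogonal ensemble on the range of $N$, with the same entry variances [22]. The vector $N(S-\theta)y$ is therefore conditionally Gaussian, with covariance at least $\|Ny\|^2N/(9n)$. When $\|Ny\|^2\ge1/2$, its squared norm is at least $1/18-o(1)$ with probability $1-o(1)$. This exceeds $\gamma^2$, so the algorithm succeeds with probability $o(1)$.

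**Theorem 3.** *Fix $d\ge1$ and $0<\gamma\le1/5$, and let $n$ be sufficiently large. Consider an adaptive randomized algorithm that accesses $S$ only through matrix-vector products. Suppose that, for every symmetric $S$ with $\|S\|\le1$ and every $\Omega\in\mathbb R^{n\times d}$, it returns with probability at least $1/2$ the map $f\mapsto f(S')\Omega$ for some symmetric $S'$ with $\|S'-S\|\le\gamma$. Then it makes more than $d/(16\gamma)$ products in the worst case.*

### 4.3 Vectors that arrive one at a time

Suppose that each vector $x_t$ must be answered before the next is chosen. We can split off one invariant subspace per vector, but the perturbations may add up. Cutting at a random depth controls their sum.

Let $P_1,\dots,P_{t-1}$ be the mutually orthogonal projectors chosen so far, and let $N_t=I-\sum_{r<t}P_r$. Consider the Lanczos basis of $N_tSN_t$ started at $N_tx_t$. Divide it into consecutive segments of $L$ vectors, with projectors $\Delta_1,\Delta_2,\dots$. Segments after termination are empty.

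Draw $k_t\ge1$ independently, with $\Pr(k_t=k)=2^{-k}$, and run $k_tL$ Lanczos steps. If Lanczos terminates, let $P_t$ project onto the whole Krylov space. Otherwise let $P_t=\sum_{k<k_t}\Delta_k+P$, where $P$ comes from Lemma 2 applied to segment $k_t$. Answer with

$$\sum_{r\le t}f(P_rSP_r)P_rx_t.$$

After $m$ vectors, every answer equals $f(S')x_t$ for the single matrix

$$S'=\sum_{t\le m}P_tSP_t+N_{m+1}SN_{m+1}.$$

Put $R_t=N_{t+1}SP_t$. Then $S-S'=\sum_t(R_t+R_t^T)$, and $R_tR_r^T=0$ for $r\ne t$. Hence

$$\|S-S'\|^2\le4\Big\|\sum_tR_tR_t^T\Big\|.\tag{11}$$

The projector $P$ fixes the first vector of its segment and annihilates the last. By tridiagonality, $R_t$ is supported within that segment, so $R_tR_t^T\preceq(C_0/L)^2\Delta_{k_t}$. Define

$$Z_t=\log(3/2)\,(L/C_0)^2R_tR_t^T-(\log2)P_t.$$

Its two terms have orthogonal ranges, so

$$e^{Z_t}\preceq I+\tfrac12\Delta_{k_t}-\tfrac12\sum_{k<k_t}\Delta_k.$$

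Since $\Pr(k_t=k)=\Pr(k_t>k)$, the expectation of the right side, given the past and $x_t$, is $I$.

Lieb's theorem implies $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$ and random symmetric $Z$ [23]. Iterating gives $\mathbb E\operatorname{tr}e^Z\le n$ for $Z=\sum_tZ_t$. On the other hand,

$$\operatorname{tr}e^Z\ge n-\operatorname{rank}Z-1+e^{\lambda_{\max}(Z)},\qquad\mathbb E\operatorname{rank}Z\le2mL.$$

So $\mathbb Ee^{\lambda_{\max}(Z)}\le2mL+1$. Markov's inequality, the bound $\sum_tP_t\preceq I$ and (11) now give the following.

**Theorem 4.** *Let $S$ be symmetric with $\|S\|\le1$, and let $L\ge2$. The procedure above uses at most $2L$ products per vector in expectation. Fix $m\ge1$ and $p\in(0,1)$, and let $x_1,\dots,x_m$ be chosen adaptively. All answers equal $f(S')x_t$, for every $f$, for one symmetric matrix $S'$. With probability at least $1-p$,*

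$$\|S'-S\|=O\Big(\frac{\sqrt{\log(mL/p)}}L\Big).$$

### 4.4 Embedding general matrices

Theorem 2 extends to a rectangular matrix $A$ with $\|A\|\le1$. As in [1], take $S=[0\ A^T;\,A\ 0]$. This matrix anticommutes with $\Gamma=\operatorname{diag}(I,-I)$.

Start Lanczos from $[\Omega,\Gamma\Omega]$. Then $\Gamma$ preserves each Lanczos block. It anticommutes with $T$ and commutes with $X$, $R$ and $M$. Choose the polar factors on the negative intervals to be the $\Gamma$-conjugates of those on the positive intervals. Conjugation by $\Gamma$ then fixes $U$ and exchanges $G_j$ with $G_{-j}$, so it fixes $Y$, $H$ and $P$.

It follows that $S'$ anticommutes with $\Gamma$. Thus $S'=[0\ A'^T;\,A'\ 0]$ for a matrix $A'$ with $\|A'-A\|\le C_0/L$. The output is built from the exact singular values and singular vectors of $A'$.

## 5 Implementation considerations

**Cost of Algorithm 1.** Lanczos takes $O(LD\mathcal T+nLD^2)$ operations. In the eigenbasis of $T$, the entries of $C_j$ involve only integrals of Gaussians over intervals, so the dense work is polynomial in $LD$. Applying the JL matrix before multiplying by $Q$ produces a $d$-dimensional embedding in a further $O(nLDd)$ operations, apart from this dense work. Changing $f$ requires no new pass over $S$.

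**Choosing $\tau$.** The constant $\eta_0$ need not be known. Every $\tau$ gives a valid projector in (10), and (5) evaluates its backward error exactly. Trying the powers of two in $[1,L]$ and keeping the best gives the rate $O(1/L)$.

**Limitations.** The matrix $S'$ is generally dense and is never formed. We have not optimized $a$ or estimated $C_0$. The procedure of Theorem 4 stores all earlier subspaces, so its orthogonalization cost grows with the number of vectors. We have not analyzed rounding errors, and we report no numerical experiments.

## 6 Conclusion

Compressive spectral embedding needs no spectral gap once its output is compared with the embedding of a nearby matrix. For backward error $\gamma$, pairwise distances can be approximated for all bounded weighting functions in $1/\gamma$ passes times a logarithm. Exact values of $f(S')\Omega$ for all $f$ take $\Theta(d/\gamma)$ matrix-vector products in large dimension. We leave open whether the block size in Theorem 1 can be reduced to $O(\epsilon^{-2}\log n)$, and whether the logarithm in Theorem 4 is necessary.
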